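\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\wh{\widehat}
\def\bE{\mathbf{E}}
\def\cov{\mathbf{cov}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\Tr{\mathop{\mathrm{Tr}}}
\def\diag{\mathop{\mathrm{diag}}}
\def\R{\mathbb{R}}
\def\mP{\mathbb{P}}
\def\mS{\mathbb{S}}
\def\mB{\mathbb{B}}
\def\mA{\mathbb{A}}
\def\cV{\mathcal{V}}
\def\cN{\mathcal{N}}
\def\cM{\mathcal{M}}
\def\cX{\mathcal{X}}
\def\sn{{|\!|\!|}}
\def\eps{\varepsilon}

\begin{document}
\title{\bf Disturbance classes for which the Kalman structure is RMS-gain optimal in filtering and prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all disturbance classes for which robust linear estimation keeps the structure of the Kalman filter and predictor. Performance is the worst-case error-to-noise root-mean-square (RMS) ratio over a class of stationary Gaussian disturbances, whose normalized spectra can be taken to form a closed convex set. The only assumption on the class is that it contains a disturbance of full rank. No symmetry, smoothness or parametric form is imposed. We prove that filters and one-step predictors of the Kalman structure give the same infimum as stable ones of arbitrary finite order, for every stable linear system, if and only if membership in the class depends on two matrices alone: the covariance of the disturbance and the covariance of its one-step prediction error. This condition is already necessary if predictors are merely required to need no more states than the system. For scalar disturbances, it follows that the anisotropic norms, including the $H_2$ and $H_\infty$-norms, are the only such criteria. For vector disturbances there are also non-entropic ones, and symmetry under time reversal excludes them.
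\end{abstract}

\section{Introduction}

Let a stable linear discrete time invariant system with $n$ states be driven by a stationary disturbance whose spectrum is only known to belong to a given class. One output of the system is measured, and another is to be estimated. An estimator is judged by the largest ratio, over the class, of the root-mean-square (RMS) values of its error and of the disturbance. Since the spectra in the class may be arbitrarily complicated, there is no evident reason for a good estimator to have few states.

For certain classes, nevertheless, it is enough to retune the gains of the Kalman filter. This is so for white noises with uncertain covariance \cite{VP} and in $H_\infty$ filtering \cite{NK}. Vladimirov \cite{V} obtained the same structure, assuming solvability of a set of saddle point equations, for disturbances of bounded \emph{mean anisotropy}. This entropy functional \cite{VKS,DVKS} generates the anisotropic norms, which lie between the scaled $H_2$-norm and the $H_\infty$-norm. Solutions with $n$ states also occur for white noise combined with a causally dependent signal of bounded power \cite{DZGB}, and in related mixed problems \cite{KRB}. In contrast, the classical spectral uncertainty models \cite{KP} are treated in the frequency domain, and optimal solutions are nonrational for the exact mixed $H_2/H_\infty$ problem \cite{Meg,MKHH} and for Wasserstein uncertainty \cite{KHMH}. Each of these results concerns a particular model of uncertainty. We ask for the list of \emph{all} classes whose RMS gain is compatible with the Kalman structure.

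The answer is suggested by the way in which \cite{V} splits the mean anisotropy into a spatial and a temporal part. Both parts are functions of
\begin{equation}\label{two}
  R=\cov(w_0),\qquad \Lambda=\cov\big(w_0\mid (w_k)_{k<0}\big),
\end{equation}
where $(w_k)$ is the disturbance. Consider a closed convex class of normalized spectra with at least one member for which $\Lambda$ is nonsingular. Theorem~\ref{main} states that the Kalman structure loses nothing, in filtering and in one-step prediction for every system, if and only if the class is described by the pair (\ref{two}). For any other such class there is a system for which all predictors with at most $n$ states, of whatever structure, stay a positive distance from the optimal value.

For scalar disturbances, this characterizes the anisotropic norms by a property which mentions neither entropy nor any invariance. For vector disturbances, the whole matrix $\Lambda$ may be constrained, and each of the resulting estimation problems is a finite-dimensional convex program. The determinant of $\Lambda$, and with it the entropy, is singled out by symmetry under time reversal.

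The sufficiency part uses familiar matrix inequality techniques \cite{KRB,SGC,TKT}. The main contribution is necessity, for which we know of no precedent. Its proof has two steps. First, we let the opponent choose the sensor as well as the noise, and deduce that the class is closed under maximum entropy matching of state covariances, an operation known from spectral estimation \cite{G}. Second, we compose these operations along small closed loops. The second-order effect of such loops changes the spectrum in every direction which preserves (\ref{two}).

Section~\ref{classes} introduces the disturbance classes, Section~\ref{problem} states the problem, and Section~\ref{suff} proves sufficiency. The matching operation is defined in Section~\ref{markov}. Sections~\ref{worst} and~\ref{sensor} carry out the first step of the necessity proof, and Section~\ref{loops} the second. The theorem and its corollaries are in Section~\ref{final}.

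\section{Disturbance classes and their RMS gains}
\label{classes}

All random sequences are real, jointly stationary and Gaussian, with zero mean. The variable $z$ is the unit delay, so that a system $(A,B,C,D)$ has the transfer function $D+zC(I-zA)^{-1}B$. Degree means McMillan degree, and a matrix is stable if its spectral radius is less than one. A function on the unit circle is \emph{causal}, \emph{strictly causal} or \emph{anticausal} if its Fourier series involves only the powers $z^k$ with $k\ge0$, $k>0$ or $k\le0$, respectively. Its mean over the circle is denoted by $\oint$. Inequalities between matrices refer to the semidefinite order, and $|v|_Q^2:=v^\rT Qv$.

An $m$-dimensional disturbance $W=(w_k)$ is specified by its spectral measure $S$, scaled so that $\cov((FW)_0)=\int F\,\rd S\,F^*$. Densities are taken with respect to the normalized Lebesgue measure and are identified with their measures. For continuous Hermitian $X$, put $\langle X,S\rangle:=\int\Tr(X\,\rd S)$. Let $\mP$ be the set of spectral measures with $\bE|w_0|^2=1$. It is convex, and compact in the topology of convergence of each autocovariance. For $\mS\subset\mP$, the RMS gain of a stable system $\Delta$ is given by
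\begin{equation}\label{gain}
  \sn\Delta\sn_\mS^2:=\sup_{S\in\mS}\langle\Delta^*\Delta,S\rangle .
\end{equation}
Every criterion $\sup_G\|\Delta G\|_2/\|G\|_2$ over a family of shaping filters $G$ has this form. The gain is unchanged when $\mS$ is replaced with its closed convex hull.

We write $R(S)$ and $\Lambda(S)$ for the matrices (\ref{two}), and say that $S$ has \emph{full rank} if $\Lambda(S)>0$. From now on, a \emph{class} is a closed convex subset of $\mP$ with at least one element of full rank. It is a \emph{two-covariance class} if whether $S\in\mP$ belongs to it depends only on $(R(S),\Lambda(S))$. The mean anisotropy of $S\in\mP$ is
\[
  \overline A(S)=-\tfrac12\ln\det(m\Lambda(S)),
\]
and the $a$-anisotropic norm \cite{VKS,V} is the gain for the class $\{\overline A\le a\}$. The values $a=0$ and $a=+\infty$ give $\|\Delta\|_2/\sqrt m$ and $\|\Delta\|_\infty$.

We will use the following standard facts.

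\begin{enumerate}
\item[(F1)] Let $P(S)$ be the conditional covariance of one stable filtered version of $W$ given the strict past of another. For $Q\ge0$, the function $\Tr(QP(S))$ is an infimum, over finite impulse response predictors, of continuous linear functions of $S$. Hence $P$ is concave and upper semicontinuous in the matrix order. This applies to $\Lambda$.

\item[(F2)] The Szeg\H{o}--Kolmogorov formula \cite{WM} states that
$h(S):=\ln\det\Lambda(S)=\oint\ln\det S_{\rm ac}$, where $S_{\rm ac}$ is the density of the absolutely continuous part of $S$.

\item[(F3)] A positive definite density is \emph{autoregressive} of order $d$ if its inverse is a trigonometric polynomial of degree at most $d$. Such densities correspond bijectively and smoothly to the autocovariances $R_0,\ldots,R_d$ with positive definite block Toeplitz matrix \cite{W}. Let $\mA_d(R)$ be the manifold of those with $R_0=R$. Apply the Gram--Schmidt procedure to the entries of $w_{-1},\ldots,w_{-d}$ to obtain a vector $\zeta$, and put $\Gamma=[\Gamma_1\ \cdots\ \Gamma_d]:=\bE(w_0\zeta^\rT)$. Then $\Gamma$ is a global coordinate on $\mA_d(R)$, with
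\begin{equation}\label{Gamma}
  \Gamma\in\R^{m\times md},\qquad \Lambda=R-\Gamma\Gamma^\rT>0
\end{equation}
as the only restriction; compare \cite{MVK}. Indeed, given $R_0,\ldots,R_{j-1}$, the block $\Gamma_j$ is an invertible affine function of $R_j$, and the next Toeplitz matrix is positive definite exactly when $\sum_{i\le j}\Gamma_i\Gamma_i^\rT<R$.

\item[(F4)] If the Taylor coefficients at $z=0$ of transfer functions of degree at most $n$ converge, then the limit has degree at most $n$. If the limit is stable and has degree exactly $n$, then the convergence is eventually uniform on the closed unit disc. This is because the degree is the rank of the block Hankel matrix, and a minimal realization is obtained continuously from a nonsingular submatrix of that rank \cite{K}.

\item[(F5)] Let a real function on a product of convex sets be convex in the first variable, and concave and upper semicontinuous in the second, which ranges over a compact set. Then the infimum in the first variable commutes with the maximum in the second \cite{F}.
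\end{enumerate}

Call a pair $(R,\Lambda)$ with $0<\Lambda\le R$ and $\Tr R=1$ \emph{saturated} for $\mS$ if $\mS$ contains all autoregressive densities, of all orders, with these two covariances.

\begin{lemma}\label{sat}
If $(R,\Lambda)$ is a limit of saturated pairs for a class $\mS$, then $\mS$ contains every $S$ with $R(S)=R$ and $\Lambda(S)\ge\Lambda$.
\end{lemma}

\begin{proof}
Suppose first that the pair itself is saturated. The matrix $\Gamma$ computed from $R_0,\ldots,R_d$ of $S$ satisfies $R-\Gamma\Gamma^\rT\ge\Lambda(S)\ge\Lambda$. Append the block $(R-\Gamma\Gamma^\rT-\Lambda)^{1/2}$. This gives an element of $\mA_{d+1}(R)$ with the pair $(R,\Lambda)$ and the same $R_0,\ldots,R_d$ as $S$. These elements of $\mS$ converge to $S$ as $d\to\infty$.

In general, split the innovation in the Wold decomposition of $W$ into independent white noises with covariances $\Lambda$ and $\Lambda(S)-\Lambda$. On a suitable probability space, this gives
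\[
  w_k=\Lambda^{1/2}v_k+(R-\Lambda)^{1/2}\eta_k,\qquad \cov(v_k)=\cov(\eta_k)=I,
\]
where $v_k$ is independent of $(v_j)_{j<k}$ and $(\eta_j)_{j\le k}$. On the kernel of $R-\Lambda$, we take $\eta$ to be an independent white noise. Replace $(R,\Lambda)$ in this formula with a saturated pair $(R',\Lambda')$. The new sequence has covariance $R'$ and prediction error covariance at least $\Lambda'$, so its spectrum is in $\mS$ by the first part. Now let $(R',\Lambda')\to(R,\Lambda)$.
\end{proof}

\begin{lemma}\label{descr}
The two-covariance classes are precisely the sets
\begin{equation}\label{SB}
  \mS=\{S\in\mP:\ (R(S),\Lambda(S))\in\mB\},
\end{equation}
where $\mB$ is a compact convex set of pairs with $0\le\Lambda\le R$ and $\Tr R=1$, which contains a pair with $\Lambda>0$ and has the property that $(R,\Lambda)\in\mB$ and $\Lambda\le\Lambda'\le R$ imply $(R,\Lambda')\in\mB$.
\end{lemma}

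\begin{proof}
By (F1), any set (\ref{SB}) is convex and closed. The sum of a white noise with covariance $\Lambda$ and an independent constant random vector with covariance $R-\Lambda$ has the pair $(R,\Lambda)$, and its spectrum is linear in this pair. In particular, (\ref{SB}) has an element of full rank.

Conversely, given a two-covariance class, let $\mB$ consist of the pairs for which this special spectrum belongs to $\mS$. Then $\mB$ is compact and convex, and (\ref{SB}) holds. If $S,S'\in\mS$ and $S'$ has full rank, then the pairs of $(1-t)S+tS'$, with $0<t\le1$, are saturated. By (F1), they tend to the pair of $S$ as $t\to0$. Lemma~\ref{sat} now gives the last property of $\mB$.
\end{proof}

\section{Minimax filtering and prediction problems}
\label{problem}

A \emph{plant} of order $n\ge0$ is a system
\begin{equation}\label{plant}
  x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+Dw_k,\qquad z_k=\Phi x_k+\Psi w_k
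\end{equation}
with a stable matrix $A\in\R^{n\times n}$. The dimensions of the observation $y_k$ and of the estimated signal $z_k$ are arbitrary. Let $F_1$ and $F_2$ be the transfer functions from $W$ to $Y=(y_k)$ and to $(z_k)$. The plant is \emph{regular} if $F_1$ is square and nonsingular on the unit circle.

A \emph{filter} is a stable causal linear time invariant system $E$ of any finite order, and a \emph{predictor} is a filter with $E(0)=0$. The two problems under study are to minimize
\begin{equation}\label{cost}
  \sn F_2-EF_1\sn_\mS
\end{equation}
over filters and over predictors. As in \cite{V}, the Kalman structure means the estimators $E_{K,M}$ given by
\begin{equation}\label{kalman}
  \wh x_{k+1}=A\wh x_k+K(y_k-C\wh x_k),\qquad
  \wh z_k=\Phi\wh x_k+M(y_k-C\wh x_k),
\end{equation}
with $A-KC$ stable. The predictors among them are the $E_{K,0}$. A subset of the filters, or of the predictors, \emph{suffices} for a plant if restricting $E$ to it does not change the respective infimum of (\ref{cost}). Attainment of the infimum is neither assumed nor asserted.

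The class $\mS$ has the \emph{order property} if, for every $n\ge0$ and every regular plant of order $n$, the predictors of degree at most $n$ suffice.

\section{Estimators for two-covariance classes}
\label{suff}

In this section, $\mS$ is given by (\ref{SB}). For a system $\Delta=(\alpha,\beta,\gamma,\delta)$ with stable $\alpha$, and for symmetric matrices $\Pi$ and $U$, put
\begin{equation}\label{N}
  \cN:=\diag(\Pi,U)-[\alpha\ \ \beta]^\rT\Pi[\alpha\ \ \beta]-[\gamma\ \ \delta]^\rT[\gamma\ \ \delta].
\end{equation}
Block indices $1$ and $2$ refer to the state and the input. The next lemma is a counterpart of the anisotropic bounded real lemma \cite{TKT}.

\begin{lemma}\label{brl}
The RMS gain satisfies
\begin{equation}\label{dual}
  \sn\Delta\sn_\mS^2=\inf_{\Pi,U:\ \cN>0}\ \max_{(R,\Lambda)\in\mB}\Tr(UR-\cN_{22}\Lambda).
\end{equation}
\end{lemma}

\begin{proof}
The objective is finite and convex, and $\cN>0$ is feasible because $\alpha$ is stable. Lagrange duality therefore applies, with a multiplier $\Sigma'\ge0$. The Lagrangian is the maximum over $\mB$ of $\Tr(UR)-\Tr(\cN\Sigma)$, where $\Sigma:=\Sigma'+\diag(0,\Lambda)$. By (F5), we may minimize in $\Pi,U$ first. The right-hand side of (\ref{dual}) is thus the maximum of $\Tr([\gamma\ \delta]\Sigma[\gamma\ \delta]^\rT)$ subject to
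\[
  \Sigma_{11}=[\alpha\ \ \beta]\Sigma[\alpha\ \ \beta]^\rT,\qquad
  \Sigma\ge\diag(0,\Lambda),\qquad (\Sigma_{22},\Lambda)\in\mB .
\]
For $S\in\mS$, the joint covariance of the state and the input satisfies these constraints with $\Lambda=\Lambda(S)$. Conversely, given a feasible $\Sigma$, put $L:=\Sigma_{21}\Sigma_{11}^+$, where $+$ denotes the pseudoinverse, and $\Lambda':=\Sigma_{22}-L\Sigma_{12}\ge\Lambda$. Feed the system with $L$ times its state plus a white noise of covariance $\Lambda'$. The resulting Markov chain has a stationary version with joint covariance $\Sigma$. Since $\alpha$ is stable, the state is a function of past inputs. Hence the input has the pair $(\Sigma_{22},\Lambda')\in\mB$.
\end{proof}

\begin{lemma}\label{sufficiency}
For a two-covariance class and any plant, the filters $E_{K,M}$ suffice, and so do the predictors $E_{K,0}$.
\end{lemma}

\begin{proof}
Take a filter $E=(A_E,B_E,C_E,D_E)$ with state $\eta$, and realize $F_2-EF_1$ with the state $(x,\eta)$. Let $\Pi,U$ be feasible in (\ref{dual}). Stability gives $\Pi>0$, and completing the square gives
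\[
  |(x,\eta)|_\Pi^2\ge|x+\Pi_{xx}^{-1}\Pi_{x\eta}\eta|^2_{\Pi_{xx}} .
\]
Put $K:=-\Pi_{xx}^{-1}\Pi_{x\eta}B_E$ and $M:=D_E$. With $y=Cx+Dw$, the value of the form $\cN$ at $(x,0,w)$ is then at most
\[
  |x|^2_{\Pi_{xx}}+|w|_U^2-|Ax+Bw-Ky|^2_{\Pi_{xx}}-|\Phi x+\Psi w-My|^2 .
\]
This is the form (\ref{N}), with the matrices $\Pi_{xx}$ and $U$, for the error system
\[
  (A-KC,\ B-KD,\ \Phi-MC,\ \Psi-MD)
\]
of (\ref{kalman}). It is positive definite, so that $A-KC$ is stable, and its input block is at least $\cN_{22}$. By Lemma~\ref{brl}, the squared cost of $E_{K,M}$ does not exceed the objective at $(\Pi,U)$, which can be arbitrarily close to the squared cost of $E$. If $E$ is a predictor, then $M=0$.
\end{proof}

For the error system of (\ref{kalman}), the matrix $\cN$ is jointly concave in $(\Pi,\Pi K,M,U)$ on $\Pi>0$. Thus (\ref{dual}) turns both estimation problems into finite-dimensional convex programs.

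\section{Markov projections of disturbances}
\label{markov}

Let $(A,B)$ be a controllable pair with stable $A$, and let $x_k$ be the state in (\ref{plant}). Put
\[
  \xi_k:=\begin{bmatrix}x_k\\ w_k\end{bmatrix},\qquad
  \Xi:=\begin{bmatrix}z(I-zA)^{-1}B\\ I\end{bmatrix},\qquad
  \cV:=\{\Xi^*Q\,\Xi:\ Q=Q^\rT\text{ real}\}.
\]
If $S$ has full rank, then $\Sigma(S):=\cov(\xi_0)$ is positive definite. Let $L:=\Sigma_{21}\Sigma_{11}^{-1}$ and $\Lambda:=\Sigma_{22}-L\Sigma_{12}>0$. Stationarity gives
\[
  \Sigma_{11}=(A+BL)\Sigma_{11}(A+BL)^\rT+B\Lambda B^\rT,
\]
so that $A+BL$ is stable by controllability. Consequently, the disturbance
\begin{equation}\label{feedback}
  w_k=Lx_k+\Lambda^{1/2}v_k,
\end{equation}
where $(v_k)$ is a standard white noise, has the same matrix $\Sigma$. We call its density $\pi S$ the \emph{Markov projection} of $S$ for the pair $(A,B)$. It is the maximum entropy spectrum of \cite{G}, and (\ref{feedback}) has the form of the worst-case noise in \cite{V}. By construction,
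\begin{equation}\label{proj}
  (\pi S)^{-1}=\Xi^*[-L\ \ I]^\rT\Lambda^{-1}[-L\ \ I]\,\Xi\in\cV,\qquad
  \langle X,\pi S\rangle=\langle X,S\rangle\quad\text{for all }X\in\cV .
\end{equation}
The projection has full rank, preserves $R$, and depends smoothly on $(A,B,\Sigma)$ in the uniform norm. A class is \emph{Markov closed} if it contains the Markov projections of its full rank elements for all such pairs $(A,B)$.

\section{Worst-case noise for a maximum phase observation}
\label{worst}

Let $y_k=H\xi_k$ be $m$-dimensional, with $H:=[C\ \ D]$. We say that this observation has \emph{maximum phase} if the matrix
\[
  \cM:=\begin{bmatrix}A&B\\ C&D\end{bmatrix}
  \quad\text{has an inverse}\quad
  \begin{bmatrix}\bar A&\bar B\\ \bar C&\bar D\end{bmatrix}
\]
with stable $\bar A$. This is an open condition. Solving the state equations backwards gives
\begin{equation}\label{inv}
  F_1^{-1}=\bar D+\bar C(zI-\bar A)^{-1}\bar B,\qquad
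  \det F_1=\det\cM\,\frac{\det(\bar A-zI)}{\det(I-zA)} .
\end{equation}
Thus $F_1^{-1}$ is analytic in $1\le|z|\le\infty$. Also, $F_1$ has $n$ zeros in the open disc, so that its degree is $n$ and $(C,A)$ is observable.

For a spectrum $S$, define the prediction, the innovation and their error covariances by
\[
  \wh\xi_k:=\bE(\xi_k\mid (y_j)_{j<k}),\quad
  \eps_k:=y_k-H\wh\xi_k,\quad
  P(H,S):=\cov(\xi_0-\wh\xi_0),\quad
  T:=HPH^\rT .
\]
If $S$ has full rank, then $T>0$, and we put $K:=[A\ \ B]PH^\rT T^{-1}$. For a matrix $J$ with $A+JC$ stable, let $F_{1,J}$ be the system $(A+JC,B+JD,C,D)$. It also has maximum phase, with the same $\bar A$.

\begin{lemma}\label{key}
Let $\mS$ have the order property, let the observation have maximum phase, and let $Q>0$. Suppose $S$ maximizes $\Tr(QP(H,S))+h(S)$ over $\mS$. Then the following hold under $S$.
\begin{enumerate}
\item[(i)] The vector $w_k$ is independent of $(y_j)_{j<k}$.
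\item[(ii)] If $A-KC$ is stable, then $(\wh\xi_k)=E_KY$ and $S$ is a density, with
\begin{equation}\label{SK}
  E_K:=\begin{bmatrix}I\\0\end{bmatrix}z\big(I-z(A-KC)\big)^{-1}K,\qquad
  S^{-1}=F_{1,-K}^*T^{-1}F_{1,-K}.
\end{equation}
\item[(iii)] If $K=0$, then $S^{-1}\in\cV$ and
$\langle\Xi^*Q\,\Xi+S^{-1},S'-S\rangle\le0$ for all $S'\in\mS$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maximum is finite, so $S$ has full rank. By (F2), $h(S)$ differs from $\ln\det T$ by a constant. The objective is therefore an increasing smooth function of $P$, whose gradient at $P(H,S)$ is
\[
  Q':=Q+H^\rT T^{-1}H .
\]
Moving from $S$ towards any $S'\in\mS$ and using the concavity of $P$, we see that $S$ also maximizes $\Tr(Q'P(H,\cdot))$, with $Q'$ held fixed.

Let $x^J_k$, $y^J_k$ and $\xi^J_k$ be the signals of $F_{1,J}$ driven by the same $W$. The difference $e_k:=x^J_k-x_k$ satisfies
\begin{equation}\label{inj}
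  e_{k+1}=Ae_k+Jy^J_k=(A+JC)e_k+Jy_k,\qquad y^J_k=y_k+Ce_k .
\end{equation}
Hence $Y^J=(y_k^J)$ and $Y$ have the same past, which determines $e_k$. The prediction error of $\xi^J_k$ and the innovation of $Y^J$ thus do not depend on $J$, whatever the spectrum.

Consider the regular plant with observation $y_k^J$ and estimated signal $(Q')^{1/2}\xi^J_k$. By (F5), its squared minimax prediction cost is $\Tr(Q'P(H,S))$. The order property provides a minimizing sequence of predictors $(Q')^{1/2}E_i$ of degree at most $n$. Under $S$, the mean square error of such a predictor is
\[
  \Tr(Q'P(H,S))+\bE\big|(E_iY^J)_0-\wh\xi^J_0\big|^2_{Q'} .
\]
It does not exceed the squared cost, so the last term tends to zero. In particular, $N_i:=I-HE_i$ satisfies $(N_iY^J)_0\to\eps_0$ in mean square.

Define the $H_2$ function
\[
  O_J(z):=\sum_{k\ge0}z^k\,\bE(y^J_k\eps_0^\rT)T^{-1},\qquad O_J(0)=I .
\]
Correlating $N_iY^J$ with $\eps_0$ shows that $N_iO_J\to I$, and hence $N_i^{-1}\to O_J$, coefficientwise. By (F4), $O_J$ is rational of degree at most $n$. It is stable because it belongs to $H_2$. This holds for every $J$ with $A+JC$ stable. By (\ref{inj}), the rational function
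\[
  \Upsilon:=F_{1,J}^{-1}O_J
\]
does not depend on $J$.

Using observability, now fix $J$ so that the poles of $F_{1,J}$ avoid those of $\Upsilon$ and $\Upsilon^{-1}$. Then $O_J=F_{1,J}\Upsilon$ has poles of total degree $n$ at these points. Consequently, it has degree exactly $n$ and no other poles in the extended plane. In view of (\ref{inv}), $\Upsilon$ has no poles in $1\le|z|\le\infty$, so it is anticausal. By (F4), $N_i^{-1}\to O_J$ uniformly on the closed disc. Passing to the limit in $Y^J=N_i^{-1}N_iY^J$ gives $Y^J=O_J\eps$, whence $W=\Upsilon\eps$. Thus $w_k$ is a function of $\eps_k,\eps_{k+1},\ldots$, which proves (i).

By (i), $\wh\xi_k=(\wh x_k,0)$. Conditioning the state equation gives $\wh x_{k+1}=A\wh x_k+K\eps_k$, with $\eps_k=y_k-C\wh x_k$. If $A-KC$ is stable, it follows that $(\wh\xi_k)=E_KY$ and $\eps=F_{1,-K}W$. This proves (ii).

If $K=0$, then $\wh\xi_k=0$ and $S^{-1}=\Xi^*H^\rT T^{-1}H\Xi$. By (\ref{inj}), $\wh\xi^J_k=(e_k,0)$ is produced from $Y^J$ by a stable predictor $E$ of order $n$, whose error operator is $\Xi$. Its degree is exactly $n$, since $I-HE=O_J^{-1}$. Correlation with $\eps_0$ gives $E_i\to E$ coefficientwise, and hence uniformly by (F4). Therefore, $(Q')^{1/2}E$ attains the minimax cost:
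\[
  \max_{S'\in\mS}\langle\Xi^*Q'\Xi,S'\rangle=\Tr(Q'P(H,S))=\langle\Xi^*Q'\Xi,S\rangle .
\]
Since $\Xi^*Q'\Xi=\Xi^*Q\,\Xi+S^{-1}$, this is (iii).
\end{proof}

\section{Least informative observation}
\label{sensor}

We now obtain the case $K=0$ of Lemma~\ref{key} by maximizing over the observation as well.

\begin{lemma}\label{closed}
A class with the order property is Markov closed.
\end{lemma}

\begin{proof}
Lemma~\ref{key}(i), with $n=0$ and $y_k=w_k$, shows that $\mS$ contains a white noise of full rank. It is fixed by every Markov projection. Fix a pair $(A,B)$, and join this white noise by a segment to any full rank element of $\mS$. The points of the segment whose projections lie in $\mS$ form a nonempty closed set. This set is also open, and hence is the whole segment, once we prove the following local statement:

\begin{quote}
Let $S_0=\pi S_0\in\mS$. If $S_1\in\mS$ has full rank and $\Sigma(S_1)$ is close enough to $\Sigma^0:=\Sigma(S_0)$, then $\wh S:=\pi S_1$ belongs to $\mS$.
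\end{quote}

All limits below are taken as $\Sigma(S_1)\to\Sigma^0$. Let $(L_0,\Lambda_0)$ and $(L,\Lambda)$ be the parameters of $S_0$ and $\wh S$ in (\ref{feedback}), and put $A_0:=A+BL_0$.

\emph{The observations.} The matrix $[A\ B]$ has full row rank. Choose $H_0$ of rank $m$ with $[A\ B]\Sigma^0H_0^\rT=0$. The corresponding matrix $\cM$ satisfies
\[
  \cM\Sigma^0\cM^\rT=\diag(\Sigma^0_{11},T_0),\qquad T_0>0 .
\]
It is therefore invertible, with $\bar A=\Sigma^0_{11}A_0^\rT(\Sigma^0_{11})^{-1}$ stable. Under $S_0$, the vector $H_0\xi_k$ is independent of $x_{k+1}$ and of $(v_j)_{j>k}$, and hence of all $\xi_j$ with $j>k$. So this observation is white and has $\wh\xi_k=0$. We let $H$ range over
\[
  H=H_0+\Omega[A\ \ B],\qquad \Omega\in\R^{m\times n},\quad \|\Omega\|\le r,
\]
where $r>0$ is so small that all these observations have maximum phase.

\emph{The weight.} Define $Q$ by
\begin{equation}\label{Q}
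  |(x,w)|_Q^2=\lambda|w|^2+|x|_\Pi^2-|Ax+Bw|_\Pi^2-|w-Lx|^2_{\Lambda^{-1}},
\end{equation}
and define $Q_0$ in the same way from $(L_0,\Lambda_0)$. Fix $\Pi>0$ with $\Pi-A^\rT\Pi A$ large, and then $\lambda$ large, so that $Q_0>0$. Then $Q>0$ eventually. On the circle,
\begin{equation}\label{XQX}
  \Xi^*Q\,\Xi=\lambda I-\wh S^{-1}.
\end{equation}

Let $(H,S)$ maximize $\Tr(QP(H,S))+h(S)$ jointly over these observations and $S\in\mS$. A maximizer exists by compactness and upper semicontinuity. Since $\langle I,S\rangle=1$, the objective equals a constant minus
\begin{equation}\label{pen}
  \mathbf D(S\|\wh S)+\bE|\wh\xi_0|_Q^2,\qquad
  \mathbf D(S\|\wh S):=\langle\wh S^{-1},S\rangle-m-h(S)+h(\wh S).
\end{equation}
By (F2) and the inequality $\ln t\le t-1$, the function $\mathbf D$ is nonnegative and vanishes only at $S=\wh S$. It is lower semicontinuous in $S$.

\emph{Convergence of the maximizers.} At $(H_0,S_0)$, the sum in (\ref{pen}) equals $\mathbf D(S_0\|\wh S)$, which tends to zero. Both terms of that sum therefore tend to zero at $(H,S)$. Since $\wh S\to S_0$ uniformly, we get $\mathbf D(S\|S_0)\to0$ and thus $S\to S_0$ in $\mP$. Hence $\Sigma(S)\to\Sigma^0$ and $P(H,S)\to\Sigma^0$. Moreover,
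\[
  \Omega\Sigma^0_{11}+o(1)=H\Sigma(S)[A\ \ B]^\rT=\bE(y_{-1}x_0^\rT)=\bE(y_{-1}\wh x_0^{\,\rT})\to0 .
\]
It follows that $\Omega\to0$, $T\to T_0$ and $K\to0$. Eventually, $\Omega$ is an interior point and Lemma~\ref{key}(ii) applies. By (\ref{SK}), $S$ is then a positive definite density which tends to $S_0$ uniformly.

\emph{Stationarity in the observation.} Keep this $S$ fixed. Then $\Tr(QP(H,S))$ is the minimum of $\langle\Delta^*Q\Delta,S\rangle$, where $\Delta=\Xi-EH\Xi$, over strictly causal $E\in H_2$. This quadratic function of $E$ is uniformly convex, and its coefficients are polynomial in $\Omega$. The minimum is therefore differentiable in $\Omega$, and its derivative can be computed with $E$ held at the minimizer $E_K$. The derivative vanishes, which means that
\[
  \cX K=0,\qquad
  \cX:=\oint[A\ \ B]\,\Xi S\Delta^*Q\begin{bmatrix}I\\0\end{bmatrix}z\big(I-z(A-KC)\big)^{-1}.
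\]
In the limit, $\Delta\to\Xi$. For $j\ge0$, the model (\ref{feedback}) of $S_0$ gives
\[
  \oint z^{j+1}[A\ \ B]\,\Xi S_0\Xi^*=\bE(x_{-j}\xi_0^\rT)=\Sigma^0_{11}(A_0^\rT)^j[I\ \ L_0^\rT].
\]
By (\ref{Q}), we also have $[I\ \ L_0^\rT]\,Q_0\,[I\ \ 0]^\rT=\Pi-A_0^\rT\Pi A$. Consequently,
\[
  \cX\to\Sigma^0_{11}\sum_{j\ge0}(A_0^\rT)^j(\Pi-A_0^\rT\Pi A)A^j=\Sigma^0_{11}\Pi .
\]
This limit is nonsingular, so eventually $K=0$ exactly.

\emph{Identification of the maximizer.} Apply Lemma~\ref{key}(iii) with $S'=S_1$. The term $\lambda I$ in (\ref{XQX}) drops out, because both spectra have unit power. Since $S^{-1}-\wh S^{-1}\in\cV$, relation (\ref{proj}) allows us to replace $S_1$ with $\wh S$. Thus
\[
  0\ge\langle S^{-1}-\wh S^{-1},\wh S-S\rangle=\oint\Tr\big(S^{-1}\wh S+\wh S^{-1}S-2I\big).
\]
The integrand is nonnegative and vanishes only where $S=\wh S$. Hence $\wh S=S\in\mS$.
\end{proof}

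\section{Loops of Markov projections}
\label{loops}

A Markov projection can only increase $\Lambda$. We show next that compositions of nearby projections nevertheless act in all directions along which $R$ and $\Lambda$ are constant.

\begin{lemma}\label{normal}
Let $\mS$ be Markov closed. Let $\varphi$ be a smooth function on $\mA_d(R)$ whose restriction to $\mS\cap\mA_d(R)$ attains its maximum at $S$. Then the derivative of $\varphi$ at $S$ vanishes along every smooth curve in $\mA_d(R)$ on which $\Lambda$ is constant.
\end{lemma}

\begin{proof}
The normalization of power plays no role here, and the family of Markov projections is compatible with constant changes of coordinates in $\R^m$. We may thus assume that $\Lambda(S)=I$. Let $\cV_0$ be the space of Hermitian trigonometric polynomials of degree at most $d$ with real coefficients. By (F3), the differential of $\varphi$ at $S$ is $\langle X,\cdot\rangle$ for some $X\in\cV_0$.

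\emph{Effect of a loop.} For a small real matrix polynomial $f=f_1z+\cdots+f_dz^d$, take as the state the last $d$ values of $(I-f)^{-1}W$. This defines a stable controllable pair and a Markov projection $\pi_f$, with the space
\[
  \cV_f=\big((I-f)^{-1}\big)^*\,\cV_0\,(I-f)^{-1}.
\]
Equip Hermitian functions with the inner product $(X_1,X_2)_S:=\oint\Tr(X_1SX_2S)$. For $Z\in\cV_0$ and any such polynomial $f$, not necessarily small, let $D_fZ$ be the component of $Zf+f^*Z$ orthogonal to $\cV_0$. Then, as $t\to0$, the space $\cV_{tf}$ contains an element of the form $Z+tD_fZ+O(t^2)$.

Take polynomials $f^0,\ldots,f^\ell$ with $f^0=f^\ell=0$, and put
\[
  S_0:=S,\qquad S_j:=\pi_{tf^j}S_{j-1},\qquad j=1,\ldots,\ell .
\]
These densities belong to $\mS$, are smooth in $t$, and equal $S$ at $t=0$. Let $Z_j$ be the derivative of $S_j^{-1}$ at $t=0$. The first relation in (\ref{proj}) gives $Z_j\in D_{f^j}S^{-1}+\cV_0$. The second shows that $Z_j-Z_{j-1}$ is orthogonal to $\cV_0$. Since $Z_0=0$, we get $Z_j=D_{f^j}S^{-1}$. In particular, $S_\ell\in\mA_d(R)$ satisfies $S_\ell=S+O(t^2)$, and
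\[
  S_j-S_{j-1}=-tS\big(D_{f^j-f^{j-1}}S^{-1}\big)S+O(t^2).
\]
By (\ref{proj}), this difference annihilates an element $X+tD_{f^j}X+O(t^2)$ of $\cV_{tf^j}$. Summation over $j$ yields
\[
  0\ge\varphi(S_\ell)-\varphi(S)=t^2\sum_{j=1}^\ell\beta(f^j,f^j-f^{j-1})+O(t^3),
\]
where $\beta(f,g):=(D_fX,D_gS^{-1})_S$ is a bilinear form. Thus the sum is nonpositive for every loop. On finer and finer subdivisions of the triangle with vertices $0,f,g$, it tends to $\frac12(\beta(f,g)-\beta(g,f))$. Interchanging $f$ and $g$, we conclude that $\beta$ is symmetric.

\emph{Computation of $\beta$.} Spectral factorization in the two directions of time gives $S^{-1}=\Theta^*\Theta=N^*N$, with real matrix polynomials $\Theta$ and $N$ of degree at most $d$. Here $\Theta(0)=I$, the function $G:=\Theta^{-1}$ is causal, and $z^dN^{-1}$ is anticausal with a nonsingular constant term. For a strictly causal real polynomial $u$, put
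\[
  \iota u:=\Theta^*uN+N^*u^*\Theta .
\]
The function $S\Theta^*uNS=Gu(N^{-1})^*$ contains only powers above $d$. Hence $\iota u$ is orthogonal to $\cV_0$. Since $NG$ is causal and unitary on the circle,
\[
  (\iota u,\iota u')_S=2\oint\Tr(u^*u').
\]
For $Z\in\cV_0$, let $u$ be the strictly causal part of $G^*ZfN^{-1}$. The function
\[
  Zf-\Theta^*uN=\Theta^*(G^*ZfN^{-1}-u)N
\]
has no powers below $-d$, by the left-hand side, and none above $d$, by the right-hand side. Therefore, $D_fZ=\iota u$.

Write $fN^{-1}=\sum_{j\ge0}c_jz^{-j}$. By triangularity, the block column $c$ formed from $c_0,\ldots,c_{d-1}$ ranges over all of $\R^{md\times m}$ as $f$ varies. Let $a$ and $b$ be the block rows of the coefficients of $z,\ldots,z^d$ in $G^*X$ and in $G^*S^{-1}=\Theta$, respectively. With $\sigma$ the block downward shift, the coefficient of $z^j$ in $u$ is $a\sigma^{j-1}c$ for $Z=X$, and $b\sigma^{j-1}c$ for $Z=S^{-1}$. If $c'$ corresponds to $g$, then
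\[
  \beta(f,g)=2\Tr(c^\rT\mathcal Bc'),\qquad
  \mathcal B:=\sum_{j\ge0}(\sigma^\rT)^ja^\rT b\,\sigma^j .
\]
So $\mathcal B$ is symmetric, and hence so is $\mathcal B-\sigma^\rT\mathcal B\sigma=a^\rT b$. This displacement argument is in the spirit of \cite{BH}.

\emph{The derivative along a curve.} The matrix $\mathcal H:=(b^+)^\rT a^\rT b\,b^+$ is symmetric and satisfies $bb^+a=\mathcal Hb$ and $bb^+\mathcal H=\mathcal H$. Put $X':=X-\Theta^*\mathcal H\Theta$. Then
\begin{equation}\label{anti}
  bb^+G^*X'\quad\text{is anticausal.}
\end{equation}
Consider a curve as in the lemma, and denote derivatives along it by a dot. Differentiating $\Theta S\Theta^*=I$ and using $\dot\Theta(0)=0$, we obtain
\[
  \langle\Theta^*\mathcal H\Theta,\dot S\rangle=-2\oint\Tr(\mathcal H\dot\Theta G)=0 .
\]
The predictable part of $w_0$ is $-b$ times the vector $(w_{-1},\ldots,w_{-d})$, whose covariance is nonsingular. Hence the range of $b$ is that of $R-I$, and is constant along the curve. Split $\R^m$ into this range and its orthogonal complement. Along the curve,
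\[
  \Theta=\begin{bmatrix}\Theta_{11}&\Theta_{12}\\0&I\end{bmatrix},\qquad
  G=\begin{bmatrix}G_{11}&G_{12}\\0&I\end{bmatrix},\qquad
  S_{12}=G_{12},\qquad S_{22}=I,
\]
with $G_{12}$ strictly causal. By (\ref{anti}), $G_{11}^*[X'_{11}\ \ X'_{12}]$ is anticausal. Multiplication by $\Theta_{11}^*$ shows that $X'_{11}$ and $X'_{12}$ are anticausal. Since $X'$ is Hermitian, $X'_{11}$ is constant and $X'_{21}$ is causal. Therefore,
\[
  \langle X,\dot S\rangle=\langle X',\dot S\rangle
  =\Tr(X'_{11}\dot R_{11})+2\oint\Tr(X'_{21}\dot G_{12})=0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{necessity}
A Markov closed class is a two-covariance class.
\end{lemma}

\begin{proof}
Let $d\ge2$, and let $\mathcal F$ be the set $\mS\cap\mA_d(R)$ in the coordinate $\Gamma$ of (\ref{Gamma}). It is relatively closed in the open set $\{\Gamma\Gamma^\rT<R\}$. We show that it is invariant under rotations, by the distance argument of Bony \cite{B}.

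Take $\Gamma\in\mathcal F$ and an antisymmetric matrix $\Omega$ of order $md$. The curve $\Gamma(t):=\Gamma\re^{t\Omega}$ stays in a compact part of that open set. Let $\rho(t)$ be its squared Frobenius distance from $\mathcal F$. While $\rho(t)$ is small, there is a nearest point $\Gamma'\in\mathcal F$. Apply Lemma~\ref{normal} to $\varphi=-\|\cdot-\Gamma(t)\|^2$ and the curve $s\mapsto\Gamma'\re^{s\Omega}$. It shows that $\Gamma(t)-\Gamma'$ is orthogonal to $\Gamma'\Omega$. By antisymmetry, it is also orthogonal to $(\Gamma(t)-\Gamma')\Omega$, and hence to the velocity $\Gamma(t)\Omega$. The upper right derivative of the continuous function $\rho$ is thus nonpositive whenever $\rho$ is small. Since $\rho(0)=0$, we have $\rho(t)=0$ for all $t\ge0$.

So $\mathcal F$ is invariant under right multiplication by $SO(md)$. Since $md>m$, this group is transitive on the matrices with a given $\Gamma\Gamma^\rT$. Any two autoregressive densities have a common order $d\ge2$. Hence the pair $(R,\Lambda)$ of every autoregressive element of $\mS$ is saturated.

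If $S\in\mS$ has full rank, its Markov projections for the states $(w_{k-1},\ldots,w_{k-d})$ are autoregressive elements of $\mS$, and their pairs tend to that of $S$ as $d\to\infty$. The pair of any other element is a limit of pairs of full rank elements, as in the proof of Lemma~\ref{descr}. Lemma~\ref{sat} completes the proof.
\end{proof}

\section{Characterization of the disturbance classes}
\label{final}

\begin{theorem}\label{main}
Let $\mS$ be a closed convex set of spectral measures of $m$-dimensional disturbances of unit power, containing at least one of full rank. For the RMS gain criterion (\ref{cost}), the following are equivalent.
\begin{enumerate}
\item[(a)] For every plant, the Kalman structure suffices both among filters and among predictors.
\item[(b)] For every $n\ge0$ and every regular plant of order $n$, the predictors of degree at most $n$ suffice.
\item[(c)] The class $\mS$ is Markov closed.
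\item[(d)] Membership in $\mS$ depends only on $\cov(w_0)$ and $\cov(w_0\mid(w_k)_{k<0})$. Equivalently, $\mS$ has the form (\ref{SB}).
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (a) implies (b), since $E_{K,0}$ has $n$ states. The implications (b)$\Rightarrow$(c), (c)$\Rightarrow$(d) and (d)$\Rightarrow$(a) are Lemmas~\ref{closed}, \ref{necessity} and~\ref{sufficiency}. The two forms of (d) are equivalent by Lemma~\ref{descr}.
\end{proof}

\begin{corollary}\label{scalar}
For $m=1$, a class satisfies the conditions of Theorem~\ref{main} if and only if it equals $\{\overline A\le a\}$ for some $a\in[0,+\infty]$. Its gain is then the $a$-anisotropic norm.
\end{corollary}

\begin{proof}
Here $R=1$, and the sets $\mB$ of Lemma~\ref{descr} are $\{1\}\times[\re^{-2a},1]$.
\end{proof}

For $m\ge2$, there are further examples. One is the class $\{\Tr\Lambda\ge s\}$, with $0<s<1$, in which at most the fraction $1-s$ of the power is predictable. It is invariant under rotations of $\R^m$, but is not described by $R$ and the mean anisotropy. Indeed, for $R=I/m$, a nonscalar $\Lambda$ with trace $s$ has the same determinant as a scalar one with a smaller trace. The next result shows that such examples must distinguish the past from the future.

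\begin{corollary}\label{reversal}
Suppose a class $\mS$ satisfies the conditions of Theorem~\ref{main} and is invariant under the time reversal $w_k\mapsto w_{-k}$. If $S\in\mS$, $R(S')=R(S)$ and $\overline A(S')\le\overline A(S)<+\infty$, then $S'\in\mS$.
\end{corollary}

\begin{proof}
Put $R:=R(S)$ and $\Lambda:=\Lambda(S)$. Choose $t\in(0,1]$ so that $\Lambda':=t\Lambda(S')$ has the same determinant as $\Lambda$. Join $R$ to $\Lambda$, and $R$ to $\Lambda'$, by finite chains of rank one decrements
\[
  \Lambda_j=\Lambda_{j-1}-f_jf_j^\rT,\qquad \Lambda'_j=\Lambda'_{j-1}-g_jg_j^\rT .
\]
After subdividing the steps, we can assume that $\det\Lambda_j=\det\Lambda'_j$ for all $j$. Then
\[
  f_j^\rT\Lambda_{j-1}^{-1}f_j=g_j^\rT(\Lambda'_{j-1})^{-1}g_j=:\kappa_j^2\in(0,1).
\]
In the multivariate Levinson recursion \cite{W,MVK}, the cross-covariance $C_j$ of the forward and backward residuals may be chosen freely, provided their joint covariance is positive definite. The two residual covariances then decrease by $C_j(\Lambda'_{j-1})^{-1}C_j^\rT$ and $C_j^\rT\Lambda_{j-1}^{-1}C_j$. The choice $C_j:=f_jg_j^\rT/\kappa_j$ gives an autoregressive disturbance with covariance $R$, forward prediction error covariance $\Lambda$ and backward prediction error covariance $\Lambda'$. It belongs to $\mS$ by (d), and so does its time reversal. Hence $(R,\Lambda')\in\mB$, and $S'\in\mS$ by Lemma~\ref{descr}.
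\end{proof}

Prediction is a special case of output feedback control in which the control acts only on the regulated output. Condition (d) is therefore also necessary for strictly causal controllers of the order of the plant to suffice in all RMS gain control problems.

Two restrictions of Theorem~\ref{main} should be kept in mind. First, the proof of necessity uses the normalization of power. It covers all RMS gains with a full rank disturbance, and hence all such uncertainty classes with fixed total power, but not worst-case variances over classes of varying power. Second, predictors cannot be replaced with filters in (b). To see this, take the single disturbance $w_k=\alpha w_{k-1}+v_k$, with $0<|\alpha|<1$, scaled to unit power. The substitution $z\mapsto(z+\alpha)/(1+\alpha z)$ preserves causality, stability and degree, and turns its gain into a multiple of the $H_2$-norm. Filters of degree at most $n$ therefore suffice for this class, although it violates (d). We do not classify the classes which have the filtering property alone.

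\end{document}
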